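# The Statistical Price of Counterfactual Fairness in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning (RL) policy is counterfactually fair if it would have treated a person in the same way had their sensitive attribute been different. We determine how close a policy learned from $n$ individuals can come to being both fair and optimal among fair policies. For smooth additive-noise models that satisfy a margin condition and a nondegeneracy condition, the best attainable rates obey
$$\text{unfairness}\times\text{regret}^{\kappa}=n^{-1/2+o(1)}$$
whenever the tolerance for unfairness is at most that for regret. The exponent $\kappa$ solves an explicit equation involving the discount factor $\gamma$ and the moment Lyapunov exponent of the counterfactual dynamics. The lower bound holds for every learner, even if the only unknown is one group's mean initial state. A new preprocessing algorithm attains it, with a guarantee that covers all decisions of an infinitely long deployment. In a one-dimensional treatment model, bringing both errors below $\delta$ takes $\delta^{-\Theta(1/(1-\gamma))}$ individuals, whereas about $\delta^{-2}$ suffice without fairness. We also prove a lower bound on long-run unfairness that does not decrease with the sample size.

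## 1 Introduction

Sequential treatment rules are increasingly learned from data, and the measurements they rely on often depend on attributes such as ethnicity or sex. Counterfactual fairness (CF; Kusner et al., 2017) asks that changing such an attribute, together with its downstream effects, leave a person's treatment unchanged.

Wang et al. (2025) brought CF to RL. They showed that a policy is fair if it acts on the vector of states that the person would have had under every value of the attribute. Their algorithm reconstructs this vector by passing the person's estimated noise through a fitted model of each group. Zhang et al. (2026) extended the method beyond additive noise. Both papers give upper bounds on regret and unfairness in terms of the error of the reconstructed states.

These bounds leave open how much data fair RL needs. A counterfactual state is never observed, so an error in it is never corrected. Consider a symptom that escalates when left alone and is kept in check by treating it whenever it is high. Feedback stabilizes the real patient. The reconstructed patient, however, receives the real patient's treatments, and the reconstruction error is free to grow.

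A rough calculation suggests what to expect. If the error at time $t$ is $n^{-1/2}e^{\lambda t}$, then a policy that stops personalizing at time $t$ has unfairness about $n^{-1/2}e^{\lambda t}$ and regret about $\gamma^t$. Eliminating $t$ gives a power law. This calculation concerns only one algorithm, and a fair policy need not reconstruct anything. It also ignores that growth rates differ between individuals. We prove that a power law nevertheless binds all learners, and we identify its exponent.

**Contributions.** (i) For every model satisfying our assumptions, in any dimension and with any number of groups, we find the boundary of the attainable pairs of rates (Theorem 1). (ii) We prove the lower bound for arbitrary randomized, history-dependent policies (Theorem 2). It can be severe even when the sensitive attribute has no effect at all. (iii) We bound time-averaged unfairness below by the rate at which the dynamics expand volume (Theorem 3). (iv) We give a rate-optimal algorithm that controls the probability that a person is *ever* treated differently (Theorem 4). It requires neither contracting dynamics nor a Lipschitz $Q$-function.

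**Related Work on Fair and Stable Learning.** Preprocessing for single-stage CF is due to Chen et al. (2024). Lower bounds under CF are known for regression (Generali Lince et al., 2026) and for logistic bandits (Huh et al., 2026), where no state carries errors forward. Jabbari et al. (2017) proved that a different, meritocratic notion of fairness makes exploration take time exponential in $1/(1-\gamma)$. Our obstruction persists when the transitions and rewards are known.

Aalaila et al. (2025) showed experimentally that counterfactual trajectories of chaotic systems are unreliable, and asked whether there are fundamental limits. T. Wang et al. (2023) related Lyapunov exponents to the Hölder regularity of discounted values.

Several of our tools are borrowed. Moment Lyapunov exponents, and equations like (2) below, appear in Kesten (1973) and Arnold (1984). Rounding to a shared random grid is standard in replicable learning (Impagliazzo et al., 2022). Our chaining step resembles the group-privacy argument (Hardt and Talwar, 2010). Theorem 3 adapts the entropy proof of the data-rate theorem in control (Nair and Evans, 2004).

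**Paper organization.** Section 2 sets up the model. Section 3 characterizes the attainable rates, and Section 4 presents the algorithm. Section 5 works out an example, and Section 6 discusses limitations. All proofs are in the Supplementary Materials.

## 2 Preliminaries

We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the induced operator norm. The discount factor is $\gamma\in(0,1)$, and $g=\log(1/\gamma)$.

### 2.1 Contextual Markov decision process with additive noise

The sensitive attribute takes values $z\in\{1,\dots,K\}$, $K\ge2$, with probabilities $w_z>0$. States lie in $\mathbb R^d$, and the action set $\mathcal A$ is finite. In *world $z$*, where the attribute is set to $z$,
$$S^z_1=x_z+U_1,\qquad S^z_{t+1}=f_z(S^z_t,A_t)+U_{t+1},$$
and the mean reward is $r_z(S_t^z,A_t)$. The noises $U_t$ are i.i.d. with density $\varphi$, independent of the attribute, and shared by all worlds. We call $\mathbf x=(x_1,\dots,x_K)$ the *baseline*.

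**Assumption 1 (Smoothness).** For some $L\ge2$, each $f_z(\cdot,a)$, its Jacobian, and each $r_z(\cdot,a)$ are $L$-Lipschitz, and $|r_z|\le1$. The density $\varphi$ is positive and continuously differentiable, with mean zero, finite variance and finite Fisher information.

A policy $\pi$ chooses $A_t$ from the attribute, the person's states up to time $t$, the past actions, and a random seed $\xi$. The seed is independent of the state noise and is shared by all worlds. Independent additive reward noise can be absorbed into $\xi$, so policies that use past rewards are included.

### 2.2 Unfairness and regret

Let $A^z_t$ be the actions of $\pi$ in world $z$. Following Wang et al. (2025), let $A_t^{z\to z'}$ be its action at time $t$ in world $z'$ when the earlier actions are held at $A^z_1,\dots,A^z_{t-1}$.

**Definition 1 (Unfairness).** The per-decision and lifetime unfairness of $\pi$ under baseline $\mathbf x$ are
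$$\mathrm{Unf}_{\mathbf x}(\pi)=\max_{z,z'}\sup_t\mathbb P(A_t^{z\to z'}\ne A_t^z),\qquad \mathrm{Unf}^\infty_{\mathbf x}(\pi)=\max_{z,z'}\mathbb P(A_t^{z\to z'}\ne A_t^z\text{ for some }t).$$

Our lower bound uses the smaller quantity and our upper bound the larger. The first time that $A_t^{z\to z'}\neq A_t^z$ is also the first time that $A_t^{z'}\ne A_t^z$.

For $\mathbf s=(s_1,\dots,s_K)$, put $\mathbf f(\mathbf s,a)=(f_z(s_z,a))_z$ and $\mathbf r(\mathbf s,a)=\sum_zw_zr_z(s_z,a)$. For $u\in\mathbb R^d$, the vector $\mathbf s+u$ has $u$ added to every block. The *augmented MDP* of Wang et al. (2025) has reward $\mathbf r$ and dynamics
$$\mathbf X_1=\mathbf x,\qquad \mathbf S_t=\mathbf X_t+U_t,\qquad \mathbf X_{t+1}=\mathbf f(\mathbf S_t,A_t).\tag{1}$$
Let $Q$ be its optimal $Q$-function, $\pi^*$ a greedy policy, $V=\max_aQ(\cdot,a)$, and $W(\mathbf x)=\mathbb EV(\mathbf x+U_1)$.

If the model is known, every world can compute $\mathbf S_t$. Hence $\pi^*$ is exactly fair and has value $W(\mathbf x)$. No exactly fair policy does better (Lemma A1). We therefore define
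$$\mathrm{Reg}_{\mathbf x}(\pi)=W(\mathbf x)-\sum_zw_z\,\mathbb E\sum_{t\ge1}\gamma^{t-1}r_z(S^z_t,A^z_t).$$

### 2.3 Regularity of the optimal fair policy

Fix a nonempty set $\mathcal X$ of baselines that is invariant: $\mathbf f(\mathbf x+u,a)\in\mathcal X$ for all $\mathbf x\in\mathcal X$, $u$ and $a$. For example, $\mathcal X$ may consist of a given baseline and all points reachable from it. Let $\mathrm{gap}(\mathbf s)$ be the difference between the largest and second largest of the numbers $Q(\mathbf s,a)$, counted with multiplicity.

**Assumption 2 (Margin).** There are $C$ and $\alpha\in(0,1]$ such that $\mathbb P\{\mathrm{gap}(\mathbf x+U_1)\le\theta\}\le C\theta^\alpha$ for all $\mathbf x\in\mathcal X$ and $\theta>0$.

Run $\pi^*$ from $\mathbf x$ and from $\mathbf x'$ with the same noise. Let $\sigma(\mathbf x,\mathbf x')\le\infty$ be the first time that the two actions differ.

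**Assumption 3 (Responsiveness).** For some $\mathbf x\in\mathcal X$, the action $\pi^*(\mathbf x+U_1)$ is not almost surely constant. There are $c_0,\beta>0$ such that $\mathbb E\gamma^{\sigma(\mathbf x,\mathbf x')}\ge c_0|\mathbf x-\mathbf x'|^\beta$ for all $\mathbf x,\mathbf x'\in\mathcal X$ with $|\mathbf x-\mathbf x'|\le c_0$.

**Remark 1.** Wang et al. (2025) and Zhang et al. (2026) also use margin conditions. The value $\alpha=1$ corresponds to decision boundaries that the noise crosses transversally. Assumption 3 says that the state eventually matters for treatment, and it is used only for the lower bound. Some such condition is needed, because one could otherwise append an unstable but irrelevant coordinate. The value of $\beta$ does not affect the rates.

## 3 Characterizing the Attainable Rates

Along a trajectory of (1), let $D_t=\nabla_{\mathbf s}\mathbf f(\mathbf S_t,A_t)$ and $D_{j:i}=D_j\cdots D_i$. These matrices propagate a small error while the actions are held fixed. For $q\in(0,1]$, define
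$$M_t(q)=\sup_{\mathbf x\in\mathcal X}\mathbb E^{\pi^*}_{\mathbf x}\|D_{t:1}\|^q,\qquad \Lambda(q)=\lim_{t\to\infty}\frac1t\log M_t(q).$$
The function $\Lambda$ is the moment Lyapunov exponent.

**Definition 2 (Instability index).** If $\Lambda(1)\le0$, let $p=1$. Otherwise let $p$ be the unique root in $(0,1)$ of
$$\Lambda(p)=(1-p)\log(1/\gamma).\tag{2}$$
The instability index is $\kappa=(1-p)/p$.

Lemma A3 shows that the limit and the root exist.

A learner receives $n$ independent trajectories of any length, collected by a fixed behavior policy, and returns a policy $\hat\pi$. We say that it *attains* $(\mu,\nu)$ if, for all large $n$, all $\mathbf x\in\mathcal X$ and all $\mathbf x'$ with $|\mathbf x'-\mathbf x|\le n^{-1/2}$,
$$\mathbb P_{\mathbf x}\{\mathrm{Reg}_{\mathbf x}(\hat\pi)\le n^{-\mu}\}\ge0.9,\qquad \mathbb P_{\mathbf x'}\{\mathrm{Unf}_{\mathbf x'}(\hat\pi)\le n^{-\nu}\}\ge0.9.$$
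Thus fairness must also hold at baselines within sampling error of $\mathbf x$. We take $\mu\le\nu$, because a policy with unfairness $\delta$ may gain value of order $\delta$ simply by discriminating.

A fitted model $(\hat{\mathbf x},\hat f,\hat r,\hat w,\hat\varphi)$ is *$\epsilon$-accurate* if:

- its first four components are within $\epsilon$ of the truth in supremum norm;
- $\hat\varphi$ is within $\epsilon$ of $\varphi$ in total variation;
- $\hat f$ and $\hat r$ obey the bounds of Assumption 1.

**Assumption 4 (Parametric rate).** For some $\epsilon_n=n^{-1/2+o(1)}$, an estimator is available that is $\epsilon_n$-accurate with probability at least $0.9$ under each of the baselines above.

When only the baseline is unknown, groupwise sample means satisfy this assumption.

**Theorem 1 (Attainable rates).** *Suppose Assumptions 1–4 hold with $\alpha\ge p$, as is always the case when $\alpha=1$. Let $0<\mu\le\nu$.*

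*(a) If $\nu+\kappa\mu<1/2$, then Algorithm 1 attains $(\mu,\nu)$, even with $\mathrm{Unf}^\infty$ in place of $\mathrm{Unf}$.*

*(b) If $\nu+\kappa\mu>1/2$, then no learner attains $(\mu,\nu)$, even if it is given $f,r,w$ and $\varphi$.*

Setting $\mu=\nu$, the best common rate for regret and unfairness is
$$n^{-\frac{1}{2(1+\kappa)}+o(1)}.$$
This is the parametric rate exactly when $\Lambda(1)\le0$.

Unconstrained RL has no such threshold. An $\epsilon$-accurate fit has transition kernels within $O(\epsilon)$ of the truth in total variation. Planning in it therefore has regret $O(\epsilon)$, however unstable the dynamics are.

Part (b) follows from a statement that does not mention data.

**Theorem 2 (Lower bound).** *Suppose Assumptions 1–3 hold, $0<\mu\le\nu$, and $\nu+\kappa\mu>1$. For every sufficiently small $\epsilon$ there are baselines $\mathbf x\in\mathcal X$ and $\mathbf x'$, differing by at most $\epsilon$ and only in group 1, such that no policy satisfies all of*
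$$\mathrm{Reg}_{\mathbf x}(\pi)\le\epsilon^\mu,\qquad \mathrm{Unf}_{\mathbf x}(\pi)\le\epsilon^\nu,\qquad \mathrm{Unf}_{\mathbf x'}(\pi)\le\epsilon^\nu.$$

The proof starts from the fact that world 2 is identical under the two baselines. Fairness under both therefore forces world 1 to ignore an $\epsilon$-shift of its initial noise. By chaining, it must also ignore much larger shifts. On a rare set of trajectories, whose probability is governed by $\Lambda$, the dynamics amplify such a shift until it changes the optimal action.

Discounting lets a learner give up on the distant future. The next result shows what happens if it does not. Define
$$\Phi(\delta)=-\delta\log\delta-(1-\delta)\log(1-\delta)+\delta\log(|\mathcal A|-1).$$

**Theorem 3 (Long-run unfairness).** *Suppose that each $f_1(\cdot,a)$ is continuously differentiable and injective, has invertible Jacobian, and takes values in a cube $\mathcal B$. Fix $x_2,\dots,x_K$. Draw $x_1$ from a prior under which its differential entropy $\mathfrak h(x_1\mid\mathcal D)$ given the data $\mathcal D$ is finite. For any learner, put*
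$$\bar\delta_T=\frac1T\sum_{t\le T}\mathbb P(A_t^{1\to2}\ne A^1_t),\qquad \bar\lambda_T=\frac1T\sum_{t\le T}\mathbb E\log|\det\nabla f_1(S^1_t,A^1_t)|,$$
*averaging also over $x_1$ and $\mathcal D$. If these expectations are finite, then*
$$\Phi(\bar\delta_T)\ \ge\ \bar\lambda_T-\frac{\log\mathrm{vol}(\mathcal B)-\mathfrak h(x_1\mid\mathcal D)}{T}.$$

Here $\bar\delta_T$ is the expected CF metric of Wang et al. (2025), for the pair of worlds $(1,2)$ and members of group 1. With Gaussian noise and a Gaussian prior, the numerator is $\frac d2\log n+O(1)$. When the dynamics expand volume, more data can therefore postpone a constant level of unfairness by only logarithmically many steps.

## 4 Rate-Optimal Fair Policy Learning

Algorithm 1 retains the sequential reconstruction of Wang et al. (2025) and adds three devices. A gauge $\Gamma_j$ tracks how much the errors may have grown for this person. Randomized rounding, on a grid that coarsens as the gauge grows, makes the worlds agree. A stopping rule switches to a default action once the gauge is too large.

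Let $\mathrm{Round}_\ell$ map a point of $\mathbb R^{Kd}$ to the center of its cell in a cubic grid of mesh $\ell$. The grid has a uniformly random shift, drawn from the seed independently for each time and each line of the algorithm. Rounding moves a point by at most $\ell$. Two points at distance $u$ are rounded differently with probability at most $Kdu/\ell$.

**Algorithm 1: Sequential preprocessing with rounding and stopping**

*Input:* a fitted model, the optimal $Q$-function $\hat Q$ of its augmented MDP, a block length $m$, and numbers $q,y,\bar y\in(0,1]$.

Set $\Gamma_0=1$. For $j=0,1,2,\dots$:

1. Put $y_j=y\,\Gamma_j\gamma^{-jm}$ and $\ell_j=y_j^{1/(1+q)}$. If $y_j>\bar y$, stop and take a fixed default action from now on.
2. For $t=jm+1,\dots,(j+1)m$, for a person with attribute $z$ and observed states $S_t$:
   - Compute $\hat U_t=S_t-\hat f_z(S_{t-1},A_{t-1})$ and $\hat{\mathbf S}_t=\hat{\mathbf f}(\hat{\mathbf S}_{t-1},A_{t-1})+\hat U_t$. At $t=1$, use $\hat U_1=S_1-\hat x_z$ and $\hat{\mathbf S}_1=\hat{\mathbf x}+\hat U_1$.
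   - Take $A_t=\arg\max_a\hat Q(\mathrm{Round}_{\ell_j}(\hat{\mathbf S}_t),a)$, breaking ties in a fixed order.
   - Record $\mathbf Y_t=\mathrm{Round}_{\bar y}(\hat{\mathbf S}_t)$.
3. Let $\hat P_j$ be the product of the matrices $\nabla\hat{\mathbf f}(\mathbf Y_t,A_t)$ over the block, with later times on the left. Put $\Gamma_{j+1}=\Gamma_j(\|\hat P_j\|+3)$.

The gauge is computed from rounded states so that the decision to stop is itself nearly fair.

### 4.1 Theoretical analysis

**Theorem 4 (Regret and lifetime unfairness).** *Suppose Assumptions 1 and 2 hold, and let $0<q<p$ with $q\le\alpha$. There are $m$, $\bar y$ and $C$ with the following property. Let $0<\epsilon\le y\le1$, let $\mathbf x\in\mathcal X$, and let the fit be $\epsilon$-accurate for baseline $\mathbf x$. Then the policy $\hat\pi$ of Algorithm 1 satisfies*
$$\mathrm{Reg}_{\mathbf x}(\hat\pi)\le Cy^q,\qquad \mathrm{Unf}^\infty_{\mathbf x'}(\hat\pi)\le C\epsilon\,y^{q-1}\quad\text{whenever }|\mathbf x'-\hat{\mathbf x}|\le\epsilon.$$

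Here $\epsilon$ is the one-step error of the fitted model. Nothing is assumed about the error of the reconstructed states. The theorem applies at any accuracy $\epsilon$, so it covers nonparametric fits as well. Varying $y$, with $q$ close to $p$, traces out the boundary in Theorem 1.

## 5 Application to a Model of Symptom Reporting

One motivation for fair RL is that groups may report the same pain differently. Let $d=1$ and $\mathcal A=\{-1,1\}$. Suppose that group $z$ reports a latent severity $u$ as $u+b_z$, so that
$$f_z(s,a)=b_z+F(s-b_z,a)$$
for a bounded function $F$. Take $\mathcal X=\{(x+b_z)_z:x\in I\}$, where $I$ is a compact interval containing the range of $F$.

Suppose Assumption 1 holds, and consider the difference between the two $Q$-values as a function of $u$. Assume that it has a finite, positive number of zeros, all simple, and is bounded away from zero at infinity. Then Assumptions 2 and 3 hold with $\alpha=\beta=1$. Indeed, $\varphi$ is bounded above and below on compact sets. Hence $x+U_1$ lies within $h$ of a zero with probability $O(h)$. Likewise, for nearby $x,x'$, exactly one zero separates $x+U_1$ from $x'+U_1$ with probability at least a constant times $|x-x'|$.

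For a concrete case, let $U_t\sim N(0,0.1^2)$ and
$$F(u,a)=\tfrac32\psi(u)-a,\qquad \psi(u)=\int_0^ue^{-9(|h|-1)_+^2}\,dh,\qquad r_z(u+b_z,a)=-\min\{1,(-au)_+\}.$$
Deviations grow by half each period until they saturate, and the action pushes the severity up or down by one unit. We have $|\psi|\le1+\sqrt\pi/6<4/3$, so we may take $I=[-3,3]$.

The action $\mathrm{sign}(u)$ always earns the maximal reward $0$. It is therefore optimal, with gap $\min(1,|u|)$, and Assumptions 1–3 hold.

After an optimal action, the next mean severity lies in $[-1,1]$. Along an optimal trajectory started in that interval, $\log\|D_t\|\ge\log\frac32-9U_t^2$. Also $\|D_t\|\le\frac32$ always. All blocks of $D_t$ are the same scalar, so Jensen's inequality gives $0.315\,q\le\Lambda(q)\le0.406\,q$. By (2),
$$\frac{0.315}{\log(1/\gamma)}\le\kappa\le\frac{0.406}{\log(1/\gamma)}.$$

The best common rate is thus slower than $n^{-0.13}$ at $\gamma=0.9$, and slower than $n^{-0.016}$ at $\gamma=0.99$. Bringing both errors below $\delta$ takes $\delta^{-2(1+\kappa)+o(1)}$ individuals. In particular, fair RL has no sample complexity bound that is polynomial in $1/\delta$ and $1/(1-\gamma)$. This is true even when every $b_z$ is zero, because the data cannot rule out a baseline difference of order $n^{-1/2}$.

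Theorem 3 also applies. Let $e_T$ be the expected fraction of the first $T$ actions in group 1 that differ from $\mathrm{sign}(u)$. After such an action the mean severity $x$ satisfies $|x|\le3$, and in general
$$\mathbb E(|x+U_t|-1)_+^2\le(|x|-1)_+^2+0.01.$$
Under a Gaussian prior, it follows that $\bar\lambda_T\ge0.315-36e_T-O(1/T)$. Note that $\Phi(0.07)<0.26$. So any learned policy that treats group 1 correctly 99.9% of the time in the long run is unfair on more than 7% of that group's decisions, whatever the value of $n$. A planner who knows the baseline can treat group 1 correctly at all times with no unfairness.

## 6 Discussion

The statistical cost of CF in RL is set by the stability of the counterfactual dynamics along the optimal fair policy. We close with three comments.

**Stability as a diagnostic.** The transition functions in the synthetic experiments of Wang et al. (2025) are contractions, so they have $\Lambda(1)<0$ and do not display this cost. Well-behaved observed trajectories are not evidence that $\Lambda(1)\le0$. In Section 5 the treated process is tightly controlled, yet $\kappa$ is large.

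**Distributional fairness.** One may instead measure unfairness by the expected total variation distance between action distributions. Any randomized rule can be implemented with a shared seed so that the disagreement probability is at most twice that distance (Kleinberg and Tardos, 2002). Theorem 2 therefore holds for that measure too.

**Limitations.** We determine exponents, in the worst case over baselines in $\mathcal X$, and do not settle the boundary case $\nu+\kappa\mu=1/2$. The tuning constants of Algorithm 1 depend on the model, and we do not address the cost of computing $\hat Q$. Our two bounds need not match when $\alpha<p$. The lower bound carries over to any model class containing ours, but we have proved the upper bound only for additive noise.

## Supplementary Materials

Section A contains auxiliary lemmas, and Sections B–E prove Theorems 1–4. The letter $C$ denotes constants that do not depend on $\epsilon$, $n$, $t$, $y$, the baseline or the policy. An action process is *adapted* if $A_t$ is a function of $(\xi,U_1,\dots,U_t)$. We write $G(\mathbf s,a)=V(\mathbf s)-Q(\mathbf s,a)\ge0$.

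### A Auxiliary lemmas

Given a policy, drive (1) by its world-1 actions and put $\mathrm{Loss}=\sum_t\gamma^{t-1}G(\mathbf S_t,A^1_t)$.

**Lemma A1.** *Let $\delta=\mathrm{Unf}_{\mathbf x}(\pi)$. The actions in two given worlds differ by time $t$ with probability at most $t\delta$. Moreover,*
$$|\mathrm{Reg}_{\mathbf x}(\pi)-\mathbb E\,\mathrm{Loss}|\le2\delta/(1-\gamma)^2.$$

*Proof.* The first claim is a union bound over the time of the first disagreement. Telescoping the Bellman equation gives
$$\mathbb E\,\mathrm{Loss}=W(\mathbf x)-\mathbb E\sum_t\gamma^{t-1}\mathbf r(\mathbf S_t,A^1_t).$$
World $z$ coincides with block $z$ of this trajectory until its actions differ from those of world 1. So the difference from the regret is at most $\sum_t2\gamma^{t-1}t\delta$. ∎

Fix $q_0\in(0,1)$ with $\gamma L^{q_0}<1$.

**Lemma A2.** *For an $\epsilon$-accurate fit with $0\le\epsilon\le1$, and all $\mathbf s,\hat{\mathbf s},a$,*
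$$|\hat Q(\hat{\mathbf s},a)-Q(\mathbf s,a)|\le C(|\hat{\mathbf s}-\mathbf s|+\epsilon)^{q_0}.$$
*In particular, $Q$ is Hölder continuous with exponent $q_0$.*

*Proof.* Replacing $\hat r,\hat w,\hat\varphi$ by their true values changes the Bellman operator by at most $C\epsilon$ on functions bounded by $1/(1-\gamma)$. It therefore changes $\hat Q$ by at most $C\epsilon$, and we may assume that only $\hat f$ differs from the truth.

Let $\hat W$ be the analogue of $W$ in the fitted model. Both $\hat W(\hat{\mathbf x})$ and $W(\mathbf x)$ are suprema over all adapted action processes. Put $u=|\hat{\mathbf x}-\mathbf x|$. Under a common action process, the states at time $t$ differ by at most $L^{t-1}(u+\epsilon)$. The rewards then differ by at most
$$\min\{2,L^t(u+\epsilon)\}\le2L^{tq_0}(u+\epsilon)^{q_0}.$$
Summing over $t$ gives $|\hat W(\hat{\mathbf x})-W(\mathbf x)|\le C(u+\epsilon)^{q_0}$. Now use $Q(\mathbf s,a)=\mathbf r(\mathbf s,a)+\gamma W(\mathbf f(\mathbf s,a))$ and its fitted analogue. ∎

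**Lemma A3.** *The limit $\Lambda(q)\in[-\infty,q\log L]$ exists, and $M_t(q)\ge e^{t\Lambda(q)}$. The number $p$ is well defined, with $\Lambda(q)<(1-q)g$ for $q<p$ and $\Lambda(q)>(1-q)g$ for $p<q<1$. If $p<1$, then $\Lambda$ is finite and convex, and $\Lambda'(q)>0$ at each point of differentiability in $(p,1)$.*

*Proof.* Condition on $U_1,\dots,U_s$ and use $\mathbf X_{s+1}\in\mathcal X$. This gives $M_{s+t}\le M_sM_t$, so the first sentence follows from Fekete's lemma.

By Lyapunov's inequality, $\Lambda(q)/q$ is nondecreasing. This settles the case $\Lambda(1)\le0$.

Suppose $\Lambda(1)>0$. Since $\|D_{t:1}\|\le L^t$, we have $\Lambda(q)\ge\Lambda(1)-(1-q)\log L$. So $\Lambda$ is finite, and it is convex by Hölder's inequality. The function $\{\Lambda(q)-(1-q)g\}/q$ is continuous and strictly increasing on $(0,1)$. It is negative near $0$ and positive near $1$, so it has a unique root. Finally, monotonicity of $\Lambda(q)/q$ gives $\Lambda'(q)\ge\Lambda(q)/q$, which is positive for $q>p$. ∎

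### B Proof of Theorem 1

We use Theorems 2 and 4, which are proved below.

**Part (a).** We have $\mu/p=\mu+\kappa\mu<1/2$. Hence we can choose $q<p$ and $\mu'>\mu$ with
$$\mu'/q<1/2,\qquad \nu+\mu'(1-q)/q<1/2.$$
Put $\epsilon=\epsilon_n+n^{-1/2}$ and $y=n^{-\mu'/q}$, so that $\epsilon\le y$ for large $n$.

Suppose the data come from a baseline $\mathbf x'$ within $n^{-1/2}$ of $\mathbf x\in\mathcal X$. With probability at least $0.9$, the fit is $\epsilon$-accurate for $\mathbf x$ and $|\hat{\mathbf x}-\mathbf x'|\le\epsilon$. Theorem 4 then bounds the regret by $Cn^{-\mu'}$ and the lifetime unfairness by $n^{-1/2+\mu'(1-q)/q+o(1)}$. For large $n$ these are below $n^{-\mu}$ and $n^{-\nu}$.

**Part (b).** Finite Fisher information gives $\|\sqrt{\varphi(\cdot-v)}-\sqrt\varphi\|_2\le C|v|$. The baseline enters the law of a trajectory only through the law of the first state given the attribute. By tensorization of the Hellinger distance, there is $c_1\in(0,1)$ such that baselines within $\epsilon=c_1n^{-1/2}$ of each other give data laws within total variation $1/2$.

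Choose $\zeta<2$ with $\zeta(\nu+\kappa\mu)>1$. Take $\mathbf x,\mathbf x'$ from Theorem 2 for the exponents $(\zeta\mu,\zeta\nu)$. For large $n$, we have $n^{-\mu}\le\epsilon^{\zeta\mu}$ and $n^{-\nu}\le\epsilon^{\zeta\nu}$. A learner attaining $(\mu,\nu)$ would thus satisfy all three inequalities of Theorem 2 with $\mathbb P_{\mathbf x}$-probability at least $1-0.3-0.5>0$. This is impossible. ∎

### C Proof of Theorem 2

#### C.1 Fair policies ignore shifts of the initial noise

Write $U=(U_1,U_2,\dots)$ and $U^v=(U_1+v,U_2,\dots)$. Fix $\mathbf x\in\mathcal X$, a vector $v\in\mathbb R^d$, an integer $T$ and $\theta>0$. Let a set $B\subset\mathbb R^d$ and a number $b$ satisfy
$$\varphi(u)\le b\,\varphi(u+hv)\qquad(u\in B,\ 0\le h\le1).\tag{C.1}$$

Run $\pi^*$ from $\mathbf x$ with noise $U$ and with noise $U^v$. Call the states $\mathbf S_s$ and $\mathbf S^v_s$, and let $\sigma$ be the first time that the actions differ. Define the event
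$$\Omega=\{U_1\in B,\ \ \sigma\le T,\ \ \mathrm{gap}(\mathbf S_s)\ge\theta\text{ for all }s\le\sigma,\ \ \mathrm{gap}(\mathbf S^v_\sigma)\ge\theta\}.$$
This event does not depend on the learner.

**Lemma C1.** *Let $k\ge1$ be an integer, and obtain $\mathbf x'$ from $\mathbf x$ by adding $v/k$ to $x_1$. If $\mathrm{Unf}_{\mathbf x}(\pi)$ and $\mathrm{Unf}_{\mathbf x'}(\pi)$ are at most $\delta$, then*
$$(1+b)\Big\{\mathrm{Reg}_{\mathbf x}(\pi)+\frac{2\delta}{(1-\gamma)^2}\Big\}\ \ge\ \gamma^T\theta\,\{\mathbb P(\Omega)-2bkT\delta\}.\tag{C.2}$$

*Proof.* Let $\mathsf A^z(U)$ denote the first $T$ actions in world $z$ under baseline $\mathbf x$, suppressing the seed. Under baseline $\mathbf x'$, world 1 takes the actions $\mathsf A^1(U^{v/k})$, while world 2 still takes $\mathsf A^2(U)$. Applying Lemma A1 under both baselines gives
$$\mathbb P\{\mathsf A^1(U)\ne\mathsf A^1(U^{v/k})\}\le2T\delta.$$

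By (C.1) and a change of variables, every nonnegative function $H$ satisfies
$$\mathbb E[1_B(U_1)H(U^{hv})]\le b\,\mathbb EH(U)\qquad(0\le h\le1).\tag{C.3}$$
Apply this to the indicator of the preceding event, with $h=0,1/k,\dots,(k-1)/k$. A union bound gives
$$\mathbb P\{U_1\in B,\ \mathsf A^1(U)\ne\mathsf A^1(U^v)\}\le2bkT\delta.$$

Now suppose that $\Omega$ holds and $\mathsf A^1(U)=\mathsf A^1(U^v)$. If these actions depart from the optimal run for $U$ by time $\sigma$, then the first departure contributes at least $\gamma^T\theta$ to $\mathrm{Loss}(U)$. If they do not, then they first depart from the optimal run for $U^v$ exactly at time $\sigma$. That contributes at least $\gamma^T\theta$ to $\mathrm{Loss}(U^v)$. Therefore
$$\mathbb E[\mathrm{Loss}(U)+1_B(U_1)\mathrm{Loss}(U^v)]\ge\gamma^T\theta\{\mathbb P(\Omega)-2bkT\delta\}.$$
By (C.3), the left side is at most $(1+b)\,\mathbb E\,\mathrm{Loss}$. Lemma A1 completes the proof. ∎

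#### C.2 Small shifts change the optimal action

**Lemma C2.** *Suppose $p<1$. Let $\Lambda$ be differentiable at $q\in(p,1)$, and put $c=\Lambda'(q)$. There is $C_0$ such that the following holds for all small $\eta>0$ and all $t\ge t_0(\eta)$. One can choose $\mathbf x,v,B,T,\theta$, with $b=2$, so that*
$$|v|=e^{-(c-\eta)t},\qquad T\le(1+C_0\eta)t,\qquad \theta\ge e^{-C_0\eta t},\qquad \mathbb P(\Omega)\ge e^{\{\Lambda(q)-qc-C_0\eta\}t}.$$

*Proof.* Put $\ell=e^{-(c-\eta)t}$ and $\rho=e^{-2\eta t/q_0}$. Take $\eta$ small enough that $\ell<\rho$. Let $v_i$ be $\ell$ times the $i$th coordinate vector. Let $B$ be the set of $u$ that satisfy (C.1) with $b=2$ for each of $v_1,\dots,v_d$.

If $u\notin B$, then $\varphi(u)\le2\ell\int_0^1|\partial_i\varphi(u+hv_i)|\,dh$ for some $i$. Each $\partial_i\varphi$ is integrable, by the Cauchy–Schwarz inequality and finite Fisher information. Integrating over $u$ gives $\mathbb P(U_1\notin B)\le C\ell$.

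Let $N=\|D_{t:1}\|$ along the optimal run with noise $U$. By Lemma A3, we can choose $\mathbf x\in\mathcal X$ with
$$\mathbb EN^q\ge\tfrac12e^{t\Lambda(q)}.$$

**Step 1: Discarding four events.** Call an event $E$ *negligible* if $\mathbb E[N^q1_E]=o(e^{t\Lambda(q)})$ as $t\to\infty$. Set $M_0=1$. We use repeatedly that, for every $\eta'>0$,
$$M_s(q)\le C_{\eta'}e^{s\{\Lambda(q)+\eta'\}}\qquad(s\ge0).\tag{C.4}$$
The following four events are negligible.

*(i) The event $N\notin[e^{(c-\eta)t},e^{(c+\eta)t}]$.* As in the Gärtner–Ellis theorem, its contribution is at most
$$M_t(q+h)e^{-h(c+\eta)t}+M_t(q-h)e^{h(c-\eta)t}.$$
Choose $h>0$ so small that $\Lambda(q\pm h)\le\Lambda(q)\pm hc+h\eta/2$.

*(ii) The event that $\mathrm{gap}(\mathbf S_s)\le e^{-\eta t}$ for some $s\le t$.* Use $N\le\|D_{t:s+1}\|\,L\,\|D_{s-1:1}\|$ and condition successively. By Assumption 2, the contribution is at most
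$$C\sum_{s\le t}M_{t-s}(q)\,e^{-\alpha\eta t}M_{s-1}(q).$$
Apply (C.4) with $\eta'<\alpha\eta$.

*(iii) The event $U_1\notin B$.* Its contribution is at most $C\ell M_{t-1}(q)$.

*(iv) The event $\mathcal R>N/(2d)$, where*
$$\mathcal R=\sum_{\emptyset\ne I\subseteq\{1,\dots,t\}}(L\rho)^{|I|}\prod_{[i,j]}\|D_{j:i}\|.$$
The product runs over the maximal intervals $[i,j]$ of $\{1,\dots,t\}\setminus I$, of which there are at most $|I|+1$. The contribution of this event is at most $(2d)^q\,\mathbb E\mathcal R^q$. Subadditivity of $u\mapsto u^q$, successive conditioning and (C.4) give
$$\mathbb E\mathcal R^q\le C_{\eta'}e^{t\{\Lambda(q)+\eta'\}}\big[\{1+C_{\eta'}(L\rho)^q\}^t-1\big].$$
The bracket is $O(t\rho^q)$, so it suffices to take $\eta'<2\eta q/q_0$.

Let $E_0$ be the event that none of (i)–(iv) occurs. For large $t$, we have $\mathbb E[N^q1_{E_0}]\ge\frac14e^{t\Lambda(q)}$. Since $N\le e^{(c+\eta)t}$ on $E_0$,
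$$\mathbb P(E_0)\ge\tfrac14e^{t\{\Lambda(q)-q(c+\eta)\}}.$$

The matrix $D_{t:1}$ is block diagonal with $d\times d$ blocks. Hence some $i$ satisfies $|D_{t:1}(v_i,\dots,v_i)|\ge\ell N/d$. Fix $v=v_i$ such that this holds on an event $E_1\subseteq E_0$ with $\mathbb P(E_1)\ge\mathbb P(E_0)/d$.

**Step 2: The trajectories separate.** Drive (1) with the noise $U^v$ but with the actions of the optimal run for $U$. Let $\Delta_s$ be the resulting state minus $\mathbf S_s$. Then $\Delta_1=(v,\dots,v)$, and $\Delta_s$ is determined by $U_1,\dots,U_{s-1}$. By Taylor's theorem,
$$\Delta_{s+1}=(D_s+R_s)\Delta_s,\qquad \|R_s\|\le L|\Delta_s|.$$

Let $\tau\ge2$ be the first time that $|\Delta_\tau|\ge\rho$. Suppose that $E_1$ holds and $\tau>t$. Expanding the product of the matrices $D_s+R_s$ gives
$$|\Delta_{t+1}|\ge\ell(N/d-\mathcal R)\ge\ell N/(2d)\ge1/(2d)\ge\rho.$$
Therefore $E_1$ is contained in
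$$E_2=\{U_1\in B,\ \ \tau\le t+1,\ \ \mathrm{gap}(\mathbf S_s)>e^{-\eta t}\text{ for all }s<\tau\}.$$
The event $E_2\cap\{\tau=s\}$ is determined by $U_1,\dots,U_{s-1}$.

On $E_2$, for $s<\tau$, Lemma A2 shows that the $Q$-values at the two states differ by at most $C\rho^{q_0}=Ce^{-2\eta t}$. For large $t$ this is less than half the gap. So the trajectory just constructed is the optimal run for $U^v$ up to time $\tau$, and $\sigma\ge\tau$.

**Step 3: The actions separate.** On $E_2$, the two optimal runs restart at time $\tau$ with fresh common noise. They restart from two points of $\mathcal X$ whose distance lies in $[\rho,L\rho]$.

Let $t_1$ be the least integer with $\gamma^{t_1}\le c_0\rho^\beta/2$. By Assumption 3, the actions differ within the next $t_1$ steps with conditional probability at least $c_0\rho^\beta/2$.

By Assumption 2, the conditional probability that either run meets a gap below $\theta$ during those steps is at most $2Ct_1\theta^\alpha$. Take the largest $\theta\le e^{-\eta t}$ for which this is at most $c_0\rho^\beta/4$. With $T=t+t_1$, we obtain
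$$\mathbb P(\Omega)\ge\mathbb P(E_2)\,c_0\rho^\beta/4.$$
For large $t$, each of $\log(1/\rho)$, $t_1$ and $\log(1/\theta)$ is at most $\eta t$ times a constant independent of $\eta$. The lemma follows. ∎

#### C.3 Conclusion

We apply Lemma C1 with $k=\lceil|v|/\epsilon\rceil$ and $\delta=\epsilon^\nu$. If a policy satisfied all three inequalities of the theorem, the left side of (C.2) would be $O(\epsilon^\mu)$, because $\mu\le\nu$. We show that the right side is larger.

**Case $\kappa=0$.** Here $\nu>1$. Ties have probability zero by Assumption 2. So Assumption 3 gives $\mathbf x\in\mathcal X$ and $u,v$ such that $\mathbf x+u$ and $\mathbf x+u+v$ have positive gaps and different optimal actions.

Let $B$ be a small ball around $u$, and let $T=1$. Since $Q$ and $\varphi>0$ are continuous, there are constants $\theta>0$ and $b<\infty$ for which (C.1) holds and $\mathbb P(\Omega)=\mathbb P(U_1\in B)>0$. As $k\delta\to0$, the right side of (C.2) stays bounded away from zero. This is a contradiction.

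**Case $\kappa>0$.** A convex function is differentiable on a dense set. We can therefore choose $\mu'\in(0,\mu)$ and a point of differentiability $q\in(p,1)$ with
$$\nu+\mu'(1-q)/q>1.$$
Put $c=\Lambda'(q)$ and
$$t=\Big\lceil\frac{\mu'\log(1/\epsilon)}{q(g+c)}\Big\rceil,\qquad P_0=e^{\{(1-q)g-qc\}t}.$$
Up to constant factors,
$$\gamma^tP_0\asymp\epsilon^{\mu'},\qquad e^{ct}P_0\asymp\epsilon^{-\mu'(1-q)/q}.$$

Apply Lemma C2. Since $\Lambda(q)>(1-q)g$, we have $\mathbb P(\Omega)\ge\epsilon^{O(\eta)}P_0$. Using $k\le1+e^{-(c-\eta)t}/\epsilon$ and $P_0\ge\gamma^tP_0$, we get
$$\frac{kT\delta}{\mathbb P(\Omega)}\le\epsilon^{-O(\eta)}\big\{\epsilon^{\nu-\mu'}+\epsilon^{\nu-1+\mu'(1-q)/q}\big\}.$$
For small enough $\eta$, this tends to zero. The right side of (C.2) is then at least
$$\tfrac12\gamma^T\theta\,\mathbb P(\Omega)\ge\epsilon^{\mu'+O(\eta)}.$$
Since $\mu'<\mu$, this contradicts the bound $O(\epsilon^\mu)$ when $\eta$ is small. ∎

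### D Proof of Theorem 3

Write $A_t=A^1_t$ and $X_t=S^1_t-U_t$. Let $\mathcal C_t$ consist of the data, the learner's randomness, the seed, the whole noise sequence, and $A_1,\dots,A_{t-1}$.

The action $A_t^{1\to2}$ is a function of $\mathcal C_t$, because the states of world 2 under given actions do not involve $x_1$. Put $\delta_t=\mathbb P(A_t^{1\to2}\ne A_t)$. Fano's inequality gives $H(A_t\mid\mathcal C_t)\le\Phi(\delta_t)$.

Given $\mathcal C_{t+1}$, the map $X_t\mapsto X_{t+1}=f_1(X_t+U_t,A_t)$ is a known diffeomorphism onto its image. Writing $\lambda_t=\mathbb E\log|\det\nabla f_1(S^1_t,A_t)|$, we get
$$\begin{aligned}\mathfrak h(X_{t+1}\mid\mathcal C_{t+1})&=\mathfrak h(X_t\mid\mathcal C_t)-I(X_t;A_t\mid\mathcal C_t)+\lambda_t\\&\ge\mathfrak h(X_t\mid\mathcal C_t)-\Phi(\delta_t)+\lambda_t.\end{aligned}$$
Initially, $\mathfrak h(X_1\mid\mathcal C_1)=\mathfrak h(x_1\mid\mathcal D)$. At the end, $\mathfrak h(X_{T+1}\mid\mathcal C_{T+1})\le\log\mathrm{vol}(\mathcal B)$, since $X_{T+1}\in\mathcal B$. Sum over $t\le T$ and use the concavity of $\Phi$. ∎

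### E Proof of Theorem 4

By Lemma A3, and because $q<1$, we can fix $m$ such that
$$\gamma^{(1-q)m}\{M_m(q)+5\}\le\tfrac12.\tag{E.1}$$
From now on, constants may depend on $m$.

#### E.1 Two stability lemmas

**Lemma E1.** *There are $\theta_0>0$ and $\bar C\ge2$ such that the following holds whenever (1) is started in $\mathcal X$ and driven by adapted actions.*

*(a) If $G(\mathbf S_t,A_t)\le\theta_0$ almost surely for all $t\le m$, then $\gamma^{(1-q)m}\,\mathbb E(\|D_{m:1}\|+4)^q\le\frac12$.*

*(b) Let $\epsilon\le1$, and let vectors $\mathbf e_t$ satisfy*
$$\big|\mathbf e_{t+1}-\{\mathbf f(\mathbf S_t+\mathbf e_t,A_t)-\mathbf f(\mathbf S_t,A_t)\}\big|\le2\epsilon.\tag{E.2}$$
*Then*
$$\max_{t\le m}|\mathbf e_t|\le\bar C(|\mathbf e_1|+\epsilon),\qquad |\mathbf e_{m+1}|\le\|D_{m:1}\|\,|\mathbf e_1|+\bar C(\epsilon+|\mathbf e_1|^2).$$

*Proof.* (a) The actions can depart from $\pi^*$ only at a state with gap at most $\theta_0$. By Assumption 2, this happens by time $m$ with probability at most $Cm\theta_0^\alpha$. Choose $\theta_0$ so that this is at most $L^{-m}$. Since $\|D_{m:1}\|^q\le L^m$, we get $\mathbb E\|D_{m:1}\|^q\le M_m(q)+1$. Now use $(u+4)^q\le u^q+4$ and (E.1).

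(b) By induction, $|\mathbf e_t|\le L^{t-1}(|\mathbf e_1|+2\epsilon)$. By Taylor's theorem, $|\mathbf e_{t+1}-D_t\mathbf e_t|\le L|\mathbf e_t|^2+2\epsilon$. Iterate this $m$ times. ∎

The next lemma improves the exponent $q_0$ of Lemma A2, which reflects worst-case growth, to the exponent $q$.

**Lemma E2.** *Let the fit be $\epsilon$-accurate with $0<\epsilon\le1$. For $\mathbf s\in\mathcal X+\mathbb R^d$ and all $\hat{\mathbf s},a$,*
$$|\hat Q(\hat{\mathbf s},a)-Q(\mathbf s,a)|\le C(|\hat{\mathbf s}-\mathbf s|+\epsilon)^q.$$

*Proof.* As in Lemma A2, we may assume that only $\hat f$ differs from the truth. Since $\mathbf f(\mathbf s,a)\in\mathcal X$, it suffices to bound
$$H=\sup_{\mathbf x\in\mathcal X,\ \hat{\mathbf x}\in\mathbb R^{Kd}}\frac{|\hat W(\hat{\mathbf x})-W(\mathbf x)|}{(|\hat{\mathbf x}-\mathbf x|+\bar C\epsilon)^q}$$
independently of $\epsilon$. Note that $H<\infty$, because $\epsilon>0$.

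Fix such a pair and put $u=|\hat{\mathbf x}-\mathbf x|+\bar C\epsilon$. Let $u_0\le1/\bar C$ be a small constant. If $u>u_0$, the ratio is bounded by a constant.

Suppose $u\le u_0$. Run the true system from $\mathbf x$ and the fitted system from $\hat{\mathbf x}$ for $m$ steps, with common noise and common actions. Use the optimal actions of whichever system has the larger value. The Bellman equation for that system and the Bellman inequality for the other give
$$|\hat W(\hat{\mathbf x})-W(\mathbf x)|\le Cu+\gamma^mH\,\mathbb E(|\hat{\mathbf X}_{m+1}-\mathbf X_{m+1}|+\bar C\epsilon)^q.$$
Lemma E1(b) and $\bar Cu\le1$ imply
$$|\hat{\mathbf X}_{m+1}-\mathbf X_{m+1}|+\bar C\epsilon\le(\|D_{m:1}\|+2)\,u.$$

In either case, Lemma A2 shows that the common actions satisfy $G(\mathbf S_t,A_t)\le Cu^{q_0}$. This is at most $\theta_0$ if $u_0$ is small. Lemma E1(a) then bounds the ratio by $C+H/2$. Taking the supremum gives $H\le C+H/2$, and so $H\le2C$. ∎

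#### E.2 Analysis of the algorithm

Fix a baseline $\mathbf x'$ with $|\mathbf x'-\hat{\mathbf x}|\le\epsilon$; the choice $\mathbf x'=\mathbf x$ is allowed. Run the algorithm in some world under that baseline.

Let $\mathbf S_t$ be the *reference trajectory*: the solution of (1) started at $\mathbf x$ and driven by the true noise and the algorithm's actions. Put $\mathbf e_t=\hat{\mathbf S}_t-\mathbf S_t$. Since $|\hat U_t-U_t|\le\epsilon$, we have $|\mathbf e_1|\le2\epsilon$, and (E.2) holds.

Let $\mathcal F_t$ be generated by the noise and the grid shifts up to time $t$. Let $P_j=D_{(j+1)m:jm+1}$ along the reference trajectory. Let $J$ be the index of the block at which the algorithm stops. It is bounded, because $y_j\ge3^jy$. For $j<J$,
$$\epsilon\Gamma_j=(\epsilon/y)\,\gamma^{jm}y_j\le y_j\le\min(\bar y,\ell_j).\tag{E.3}$$

The constants in Steps 1 and 2 do not depend on $\bar y$. We choose $\bar y$ small enough for those two steps and then treat it as a constant.

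**Step 1: The gauge bounds the error.** We show by induction that
$$|\mathbf e_{jm+1}|\le\bar C\epsilon\Gamma_j\qquad(j\le J).$$
This holds for $j=0$. Assume it for some $j<J$. By Lemma E1(b),
$$|\mathbf e_t|\le C\epsilon\Gamma_j\quad\text{throughout block }j.\tag{E.4}$$

A difference quotient with step $\sqrt\epsilon$ shows that $\|\nabla\hat{\mathbf f}-\nabla\mathbf f\|\le(L+2)\sqrt\epsilon$. Also, $|\mathbf Y_t-\mathbf S_t|\le C\bar y$ and $\epsilon\le\bar y$. Hence $\|\hat P_j-P_j\|\le C\sqrt{\bar y}\le1$ for small $\bar y$, and
$$\|P_j\|+2\le\Gamma_{j+1}/\Gamma_j\le\|P_j\|+4.\tag{E.5}$$
If $\bar C^2\bar y\le1$, then Lemma E1(b) and (E.3) give
$$|\mathbf e_{(j+1)m+1}|\le(\|P_j\|+2)\,\bar C\epsilon\Gamma_j\le\bar C\epsilon\Gamma_{j+1}.$$
This completes the induction.

**Step 2: A discounted moment of the gauge contracts.** In block $j<J$, the point at which $\hat Q$ is maximized lies within $C\ell_j$ of $\mathbf S_t$, by (E.3) and (E.4). Lemma E2 gives
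$$G(\mathbf S_t,A_t)\le C\ell_j^q.\tag{E.6}$$
For small $\bar y$ this is at most $\theta_0$. Apply Lemma E1(a) conditionally on $\mathcal F_{jm}$, and use (E.5). On the event $\{j<J\}$,
$$\mathbb E\big[\gamma^{(j+1)m}y_{j+1}^q\mid\mathcal F_{jm}\big]\le\tfrac12\gamma^{jm}y_j^q.$$
Summing over $j$ yields
$$\mathbb E\sum_{j\le J}\gamma^{jm}y_j^q\le2y^q.\tag{E.7}$$

By (E.6), an action in block $j<J$ can differ from $\pi^*(\mathbf S_t)$ only on the event $E_t=\{\mathrm{gap}(\mathbf S_t)\le C\ell_j^q\}$. Assumption 2 and $\alpha\ge q$ give
$$\mathbb P(E_t\mid\mathcal F_{t-1})\le C\ell_j^{q^2}.\tag{E.8}$$

**Step 3: Lifetime unfairness.** Run the algorithm in two worlds with the same noise and seed. Say that they *split* at the first time that their actions or their recorded points $\mathbf Y_t$ differ. Until then they have the same reference trajectory, gauge and meshes, and they make the same stopping decisions. If they stop before splitting, they agree forever.

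Suppose that they have not split before a time $t$ in block $j<J$. By (E.4), their reconstructed states are within $C\epsilon\Gamma_j$ of each other. Condition on $\mathcal F_{t-1}$ and $U_t$.

- The recorded points differ with probability at most $C\epsilon\Gamma_j/\bar y$.
- The actions differ only if $E_t$ holds and the roundings of mesh $\ell_j$ differ. This has probability at most $1_{E_t}\,C\epsilon\Gamma_j/\ell_j$.

Now average over $U_t$, using (E.8) and $\ell_j^{q^2-1}=y_j^{q-1}\ge1$. The conditional probability of a split at time $t$ is at most
$$C\epsilon\Gamma_j\,y_j^{q-1}=C(\epsilon/y)\,\gamma^{jm}y_j^q.$$
Sum over the $m$ times in each block, and apply (E.7) in the first of the two worlds. This gives
$$\mathrm{Unf}^\infty_{\mathbf x'}(\hat\pi)\le C\epsilon\,y^{q-1}.$$

**Step 4: Regret.** Take $\mathbf x'=\mathbf x$ and consider world 1. In block $j<J$, (E.6) and (E.8) give
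$$\mathbb E[G(\mathbf S_t,A_t)\mid\mathcal F_{t-1}]\le C\ell_j^{q+q^2}=Cy_j^q.$$
The total discounted loss after stopping is at most $C\gamma^{Jm}\le C\gamma^{Jm}(y_J/\bar y)^q$. By (E.7), it follows that $\mathbb E\,\mathrm{Loss}\le Cy^q$.

Finally, Lemma A1, Step 3 and $\epsilon\le y$ give
$$\mathrm{Reg}_{\mathbf x}(\hat\pi)\le Cy^q+C\epsilon\,y^{q-1}\le2Cy^q.\qquad∎$$
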